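# Instance-specific lower bounds in differential privacy via a single alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the instance-specific lower bounds of Asi and Duchi for vector-valued functions, which underlie the near instance-optimality of inverse sensitivity mechanisms. The original proof derives a contradiction from a packing of exponentially many datasets. Ours compares the given dataset with one alternative, found by exchanging an integral and an expectation. One chain of inequalities then gives the unbiased, minimax and local-minimax bounds together, under the original hypotheses and with the constant $1/8$ improved to $1/4$. As an application, we sharpen the exponent in these bounds and show that the new minimax exponent is optimal.

## 1 Introduction

We consider how accurately a differentially private mechanism can release a statistic $f(\boldsymbol{x})\in\mathbb{R}^d$ when accuracy is judged on the dataset $\boldsymbol{x}$ at hand. Asi and Duchi [1] answer this question under a growth condition on $f$: the error is governed by how far $f$ can move when about $d/\varepsilon$ records change. Their Theorems 1 and 2 give private mechanisms that nearly attain this benchmark. Their Theorem 3, with its local-minimax form in Theorem 4, shows that the benchmark is a lower bound. We take Theorem 3 as the main theorem, since it turns the utility guarantees into a statement of optimality.

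In one dimension, such lower bounds follow by comparing two datasets [2]. Those two-point bounds miss the dependence on $d$, and so the proof in [1] uses a packing.

We show that two datasets suffice in every dimension if the second is chosen *after* the mechanism $M$. Any large ball contains a point that the random vector $M(\boldsymbol{x})$ rarely comes close to. By the growth condition, we can take this point to be the correct answer for a nearby dataset $\boldsymbol{x}'$. By privacy, $M(\boldsymbol{x}')$ rarely comes close to it either, so $M$ is inaccurate on $\boldsymbol{x}'$. If $M$ is unbiased, the inaccuracy transfers back to $\boldsymbol{x}$. Appendix B writes out this argument in full and uses no outside result beyond Tonelli's theorem.

### 1.1 Preliminaries

Datasets are elements of $\mathcal{X}^n$, and two of them are *neighbors* if their Hamming distance $d_{\rm ham}$ is at most one.

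**Definition 1.1** ([8]). *A mechanism $M$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if $\mathbb{P}(M(\boldsymbol{x})\in S)\le e^{\varepsilon}\,\mathbb{P}(M(\boldsymbol{x}')\in S)$ whenever $\boldsymbol{x},\boldsymbol{x}'$ are neighbors and $S$ is measurable.*

Changing one record at a time gives *group privacy*: the same inequality holds with $e^{k\varepsilon}$ when $d_{\rm ham}(\boldsymbol{x},\boldsymbol{x}')\le k$.

For $f:\mathcal{X}^n\to\mathbb{R}^d$, the set of values reachable with $k$ changes and the modulus of continuity are

$$W_f(\boldsymbol{x};k)=\{f(\boldsymbol{x}'):d_{\rm ham}(\boldsymbol{x},\boldsymbol{x}')\le k\},\qquad \omega_f(\boldsymbol{x};k)=\sup_{t\in W_f(\boldsymbol{x};k)}\|t-f(\boldsymbol{x})\|.$$

#### 1.1.1 The inverse sensitivity mechanism

A score $\ell(\boldsymbol{x};t)\in[0,\infty]$ and a base measure $\mu$ define the exponential mechanism [13], with density

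$$\pi_{\boldsymbol{x}}(t)=\frac{e^{-\varepsilon\ell(\boldsymbol{x};t)/2}}{\int e^{-\varepsilon\ell(\boldsymbol{x};u)/2}\,d\mu(u)},\tag{M}$$

provided the denominator is positive and finite. For $\rho>0$, the smoothed inverse sensitivity mechanism $M_{\rm inv}$ [2] uses the score

$$\mathsf{len}^\rho_f(\boldsymbol{x};t)=\inf\{d_{\rm ham}(\boldsymbol{x},\boldsymbol{x}'):\|f(\boldsymbol{x}')-t\|\le\rho\}.$$

**Notation** The norm $\|\cdot\|$ is Euclidean, $\mathbb{B}$ is its closed unit ball, and $\mathrm{Vol}$ is Lebesgue measure. We write $\mathrm{err}_M(\boldsymbol{x})=\mathbb{E}\|M(\boldsymbol{x})-f(\boldsymbol{x})\|$. Theorems 1–4 are numbered as in [1].

### 1.2 Contributions

**A two-point proof of the lower bounds** We prove Theorems 3 and 4 with no additional hypotheses (Section 3). The proof is direct, constructs no packing, and treats the three lower bounds at once.

**A sharper exponent** Inserting a weight into the integral replaces $d$ by $d+1$ in the exponents of Theorem 3 (Section 4). This is optimal for the minimax bound.

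**The matching upper bounds** To make the optimality statement self-contained, we also prove Theorems 1 and 2 (Section 2). Their original proofs are already short. We follow them, make two implicit conditions explicit, and claim no simplification there. The lower bounds do not depend on this material.

### 1.3 Related work

The only earlier proof of Theorems 3 and 4 that we know is the one in [1], which adapts the packing method of Hardt and Talwar [11] (see also De [6]). We keep its device of placing unbiasedness between two applications of group privacy. Asi and Duchi [2] give counterparts of these bounds for discrete and one-dimensional functions.

Replacing a packing by an average is an established idea. Duchi and Wainwright [7] do so in their continuum Fano inequality, as do the small-ball bounds on Bayes risk in [5, 15]. In privacy, Steinke and Ullman [14, Appendix A] compare two random datasets to reprove the lower bound for one-way marginals. Closest to our averaging step are the reconstruction bounds of Bhowmick et al. [4, Lemma 2.2] and Balle et al. [3]. They bound the success probability of an attack by $e^\varepsilon$ times a prior small-ball probability, and [3] treats the uniform prior on a ball. Our contribution is to use such an average to select one alternative dataset, which is all that the pairwise definition of unbiasedness requires.

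## 2 Approximate inverse sensitivity mechanisms

We first state the guarantees that the lower bounds complement. Given functions $R_1,R_2,\ldots:\mathcal{X}^n\to\mathbb{R}$, let $\sigma_k(\boldsymbol{x})=\sum_{i=1}^kR_i(\boldsymbol{x})$. The approximate mechanism $M_{\rm appr}$ is (M) with the score

$$\overline{\mathsf{len}}_f(\boldsymbol{x};t)=\inf\{k:\|t-f(\boldsymbol{x})\|_p\le\sigma_k(\boldsymbol{x})\}.$$

**Theorem 1.** *Suppose that $\|f(\boldsymbol{x})-f(\boldsymbol{x}')\|_p\le R_1(\boldsymbol{x})$ and $R_i(\boldsymbol{x})\le R_{i+1}(\boldsymbol{x}')$ for all neighbors $\boldsymbol{x},\boldsymbol{x}'$ and all $i\ge 1$. Then $M_{\rm appr}$ is $\varepsilon$-DP.*

For utility, we take $p=2$ and let $\mu$ be Lebesgue measure on $\mathbb{R}^d$.

**Theorem 2.** *Let $f(\mathcal{X}^n)$ have diameter at most $D$, and let $1\le K\le n$. If $2\rho\le D$, then*

$$\mathbb{P}\big(\|M_{\rm inv}(\boldsymbol{x})-f(\boldsymbol{x})\|\ge\omega_f(\boldsymbol{x};K)+\rho\big)\le e^{-K\varepsilon/2}(D/\rho)^d.$$

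*If $0\le R_i(\boldsymbol{x})\le D$ for all $i$ and $1/\varepsilon\le n$, then*

$$\mathbb{P}\big(\|M_{\rm appr}(\boldsymbol{x})-f(\boldsymbol{x})\|\ge\sigma_K(\boldsymbol{x})\big)\le e^{1-K\varepsilon/2}\big(nD/\sigma_{\lfloor1/\varepsilon\rfloor}(\boldsymbol{x})\big)^d.$$

The statement in [1] takes $\rho=n^{-r}$ and leaves the conditions $2\rho\le D$ and $1/\varepsilon\le n$ implicit. Appendix A.2 shows that neither can be dropped.

## 3 Instance-specific lower bounds for vector-valued functions

A constant mechanism can be exact on any one dataset. An instance-specific bound must therefore restrict the mechanisms or consider a neighborhood of the instance. We begin with the first option.

**Definition 3.1** ([1]). *A mechanism $M$ is unbiased if, for all datasets $\boldsymbol{x},\boldsymbol{x}'$ and all $s>0$,*

$$\mathbb{P}(\|M(\boldsymbol{x})-f(\boldsymbol{x}')\|\le s)\le\mathbb{P}(\|M(\boldsymbol{x})-f(\boldsymbol{x})\|\le s).$$

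The growth condition of [1] asks for a constant $c>0$ such that, for the datasets $\boldsymbol{x}$ under consideration and $1\le k\le n$,

$$W_f(\boldsymbol{x};k)\ \text{ contains a ball of radius }\ c\,\omega_f(\boldsymbol{x};k).\tag{G}$$

We allow the ball to have any center. The main theorem is the following, which [1] states with $c/8$ in place of $c/4$.

**Theorem 3.** *Let $f:\mathcal{X}^n\to\mathbb{R}^d$ satisfy (G), and let $M$ be $\varepsilon$-DP. Then*

$$\sup_{\boldsymbol{x}}\mathrm{err}_M(\boldsymbol{x})\ge\frac c4\,\sup_{\boldsymbol{x}}\max_{1\le k\le n}e^{-k\varepsilon/d}\,\omega_f(\boldsymbol{x};k).$$

*If $M$ is also unbiased, then every $\boldsymbol{x}$ has*

$$\mathrm{err}_M(\boldsymbol{x})\ge\frac c4\,\max_{1\le k\le n}e^{-2k\varepsilon/d}\,\omega_f(\boldsymbol{x};k).$$

The second option leads to the local-minimax risk

$$\mathcal{R}(\boldsymbol{x};r)=\inf_{M\ \varepsilon\text{-DP}}\ \sup_{\boldsymbol{x}':\,d_{\rm ham}(\boldsymbol{x},\boldsymbol{x}')\le r}\mathrm{err}_M(\boldsymbol{x}').$$

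**Theorem 4.** *Under (G), every $\boldsymbol{x}$ has $\mathcal{R}(\boldsymbol{x};d/\varepsilon)\ge\frac{c}{4e}\,\omega_f(\boldsymbol{x};d/\varepsilon)$.*

Both theorems follow by substitution from the next lemma, which we prove in Appendix B.1.

**Lemma 3.1.** *Let $M$ be $\varepsilon$-DP, and let $W_f(\boldsymbol{x};k)$ contain a ball $A$ of radius $a\in(0,\infty)$. Then some $\boldsymbol{x}'$ with $d_{\rm ham}(\boldsymbol{x},\boldsymbol{x}')\le k$ has $\mathrm{err}_M(\boldsymbol{x}')\ge\frac a4e^{-k\varepsilon/d}$. If $M$ is unbiased, then $\mathrm{err}_M(\boldsymbol{x})\ge\frac a4e^{-2k\varepsilon/d}$.*

Theorems 3 and 4 give lower bounds of order $\omega_f(\boldsymbol{x};d/\varepsilon)$. In comparison, let $K=\lceil\frac2\varepsilon(d\log\frac D\rho+\log\frac1\beta)\rceil$ and suppose $K\le n$. Theorem 2 then bounds the error of $M_{\rm inv}$ by $\omega_f(\boldsymbol{x};K)+\rho$ with probability at least $1-\beta$. This is the near instance-optimality established in [1]. It extends to $M_{\rm appr}$ when the sums $\sigma_k$ are comparable to the modulus.

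## 4 Application: a sharper exponent

The proof of Lemma 3.1 uses only the total mass of the distribution of $M(\boldsymbol{x})$. Mass placed near other answers also contributes to the error at $\boldsymbol{x}$, and accounting for this gives a stronger bound when $k\varepsilon$ is large.

**Proposition 4.1.** *Lemma 3.1 has the following variant. Under its hypotheses,*

$$\sup_{\boldsymbol{x}':\,d_{\rm ham}(\boldsymbol{x},\boldsymbol{x}')\le k}\mathrm{err}_M(\boldsymbol{x}')\ge\frac a5e^{-k\varepsilon/(d+1)},$$

*and $\mathrm{err}_M(\boldsymbol{x})\ge\frac a5e^{-2k\varepsilon/(d+1)}$ if $M$ is unbiased. For every $d$ and every $\varepsilon\ge(d+1)\log2$, there is an example with $k=1$ in which the first bound is tight to within a factor of $40$.*

Thus Theorem 3 also holds with $c/5$ in place of $c/4$ and $d+1$ in place of $d$. The example is a two-level analogue of the staircase mechanisms [10, 12], whose error has this kind of decay for large $\varepsilon$. We do not claim that the exponent for unbiased mechanisms is optimal.

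**Comparison with the packing argument** The proof in [1, Appendix C] assumes that $M$ is accurate, invokes a volumetric bound on packing numbers, and attaches a dataset to each point of the packing. It then applies privacy to each dataset and sums over disjoint balls to reach a contradiction. This is repeated, with a new hypothesis and a new packing, for each of the three bounds. In our proof, one exchange of integrals replaces the existence of the packing, the estimate of its size, the disjointness and the summation. The three bounds are then read from one display. The better constant has the same source: the volumetric estimate passes from a covering at radius $2s$ to disjoint balls of radius $s$, whereas the integral is exact.

# Appendix

## A Proofs of Section 2 (upper bounds)

### A.1 Proof of Theorem 1

For neighbors $\boldsymbol{x},\boldsymbol{x}'$, the hypotheses give $\|f(\boldsymbol{x})-f(\boldsymbol{x}')\|_p+\sigma_k(\boldsymbol{x})\le\sigma_{k+1}(\boldsymbol{x}')$. By the triangle inequality, $\overline{\mathsf{len}}_f(\boldsymbol{x}';t)\le\overline{\mathsf{len}}_f(\boldsymbol{x};t)+1$, and the same holds with the datasets exchanged. The numerator and denominator of (M) therefore each change by a factor of at most $e^{\varepsilon/2}$. ∎

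The last step also shows that $M_{\rm inv}$ is $\varepsilon$-DP, since its score is the Hamming distance from $\boldsymbol{x}$ to a set that depends only on $t$.

### A.2 Proof of Theorem 2

Let $q=e^{-\varepsilon/2}$, and translate so that $f(\boldsymbol{x})=0$. If the score $\ell$ is at most $j$ on $b\mathbb{B}$, then (M) gives

$$\mathbb{P}(M(\boldsymbol{x})\in S)\le\frac{\int_Sq^{\ell(\boldsymbol{x};t)}\,dt}{q^j\,\mathrm{Vol}(b\mathbb{B})}.\tag{1}$$

Spheres have probability zero, so we may use strict inequalities in both events.

For $M_{\rm inv}$, take $j=0$, $b=\rho$ and $S=\{t:\|t\|>\omega_f(\boldsymbol{x};K)+\rho\}$. The score is at least $K$ on $S$, and it is finite only on a set of diameter at most $D+2\rho\le2D$. By the isodiametric inequality [9, Section 2.2], a set of diameter at most $2D$ has volume at most $\mathrm{Vol}(D\mathbb{B})$. The first claim follows from (1).

For $M_{\rm appr}$, take $j=\lfloor1/\varepsilon\rfloor$, $b=\sigma_j(\boldsymbol{x})$ and $S=\{t:\|t\|>\sigma_K(\boldsymbol{x})\}$. We may assume $b>0$. Put $N=n\varepsilon\ge1$. On $S$ the score is at least $\max\{K,\|t\|/D\}\ge K+(\|t\|/D-n)_+$. Integrating over level sets gives

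$$\int_Sq^{\ell(\boldsymbol{x};t)}dt\le q^K\,\mathrm{Vol}(nD\mathbb{B})\,I,\qquad I=\int_0^\infty e^{-v}(1+2v/N)^d\,dv.$$

Since $q^{-j}\le\sqrt e$, it suffices to show that $I\le\sqrt e$.

Because $b\le D/\varepsilon$, the claimed bound is at least $e^{1-N/2}N^d$. It is therefore trivial unless $d\log N<N/2-1$, which forces $N>2$. In that case $\log N\ge\log5+1-5/N\ge\frac{13}5(1-2/N)$, so $2d/N<5/13$. Hence

$$I\le\int_0^\infty e^{-v(1-2d/N)}\,dv\le\frac{13}{8}<\sqrt e.\qquad∎$$

The proof also covers the sampler in [1, Algorithm 1], which discards scores above $n$. This only raises the score outside $b\mathbb{B}$.

**The two conditions are needed.** Suppose $D=\theta\rho$ with $0<\theta<2$. Take $\mathcal{X}=\frac D2\mathbb{B}$, and let $f$ return the common value of the records if they all agree and $0$ otherwise. At $\boldsymbol{x}=(0,\ldots,0)$ and $K=n-1$, the first probability equals $q^nv/(1+q^nv)$, where $v=(1+\theta/2)^d-1$. Its ratio to the claimed bound tends to $qv/\theta^d$ as $n\to\infty$, and this exceeds one for large $d$. For the second condition, take $f$ constant, $R_i\equiv D$ and $\lfloor1/\varepsilon\rfloor>n$. As $d\to\infty$, the probability tends to one and the claimed bound tends to zero.

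## B Proofs of Section 3 (lower bounds)

### B.1 Proof of Lemma 3.1

Fix $s>0$, and for a dataset $\boldsymbol{z}$ write $P_{\boldsymbol{z}}(t)=\mathbb{P}(\|M(\boldsymbol{z})-t\|\le s)$. By Tonelli's theorem,

$$\int_{\mathbb{R}^d}P_{\boldsymbol{x}}(t)\,dt=\mathbb{E}\big[\mathrm{Vol}(M(\boldsymbol{x})+s\mathbb{B})\big]=(s/a)^d\,\mathrm{Vol}(A).\tag{2}$$

Hence some $t\in A$ has $P_{\boldsymbol{x}}(t)\le(s/a)^d$. As $A\subseteq W_f(\boldsymbol{x};k)$, we can write $t=f(\boldsymbol{x}')$ with $d_{\rm ham}(\boldsymbol{x},\boldsymbol{x}')\le k$. Then

$$e^{-k\varepsilon}P_{\boldsymbol{x}}(f(\boldsymbol{x}))\overset{(i)}{\le}P_{\boldsymbol{x}'}(f(\boldsymbol{x}))\overset{(ii)}{\le}P_{\boldsymbol{x}'}(f(\boldsymbol{x}'))\overset{(iii)}{\le}e^{k\varepsilon}P_{\boldsymbol{x}}(f(\boldsymbol{x}'))\le e^{k\varepsilon}(s/a)^d.\tag{3}$$

Steps $(i)$ and $(iii)$ are group privacy. Step $(ii)$ holds when $M$ is unbiased, and no other step uses that assumption.

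Take $s=\frac a2e^{-k\varepsilon/d}$. The last two inequalities give $P_{\boldsymbol{x}'}(f(\boldsymbol{x}'))\le2^{-d}\le\frac12$. The error on $\boldsymbol{x}'$ thus exceeds $s$ with probability at least $\frac12$, so $\mathrm{err}_M(\boldsymbol{x}')\ge s/2$.

If $M$ is unbiased, take $s=\frac a2e^{-2k\varepsilon/d}$ instead. The whole chain gives $P_{\boldsymbol{x}}(f(\boldsymbol{x}))\le\frac12$, so $\mathrm{err}_M(\boldsymbol{x})\ge s/2$. ∎

### B.2 Proof of Theorems 3 and 4

Apply Lemma 3.1 with $a=c\,\omega_f(\boldsymbol{x};k)$. (If the modulus is zero there is nothing to prove, and if it is infinite we let $a\to\infty$.) Maximizing over $k$, and also over $\boldsymbol{x}$ for the minimax bound, gives Theorem 3.

For Theorem 4, use the first part of the lemma with $k=\min\{n,\lfloor d/\varepsilon\rfloor\}$. This choice has $\omega_f(\boldsymbol{x};k)=\omega_f(\boldsymbol{x};d/\varepsilon)$ and $e^{-k\varepsilon/d}\ge1/e$. ∎

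## C Proofs of Section 4 (sharper exponent)

### C.1 Proof of Proposition 4.1 (lower bounds)

Let $\Delta$ be the left side of the bound to be proved. Set $\lambda=k\varepsilon$ for the first bound and $\lambda=2k\varepsilon$ for the second. Lemma 3.1 gives $\Delta>0$, and we may assume $\Delta<\infty$. Put $s=2\Delta$.

Steps $(i)$–$(iii)$ of (3) apply to every $\boldsymbol{x}'$ within distance $k$ of $\boldsymbol{x}$. Markov's inequality, used at $\boldsymbol{x}'$ in the first case and at $\boldsymbol{x}$ in the second, therefore gives $P_{\boldsymbol{x}}(t)\ge e^{-\lambda}/2$ for all $t\in A$.

The mean distance from a uniform point of $A$ to its center is $ad/(d+1)\ge a/2$. The mean distance to any other point is at least as large, by the symmetry of $A$ and the inequality $\|w+u\|+\|w-u\|\ge2\|u\|$. Weighting the integral in (2) by $\|t-f(\boldsymbol{x})\|$ now gives

$$\frac{e^{-\lambda}a}{4}\,\mathrm{Vol}(A)\le\int\|t-f(\boldsymbol{x})\|\,P_{\boldsymbol{x}}(t)\,dt=\mathbb{E}\int_{M(\boldsymbol{x})+s\mathbb{B}}\|t-f(\boldsymbol{x})\|\,dt\le(\Delta+s)\,\mathrm{Vol}(s\mathbb{B}).$$

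As $\Delta+s=3s/2$, we obtain $s^{d+1}\ge e^{-\lambda}a^{d+1}/6$. Finally, $2\cdot6^{1/(d+1)}\le2\sqrt6<5$, so $\Delta\ge\frac a5e^{-\lambda/(d+1)}$. ∎

### C.2 Proof of Proposition 4.1 (tightness)

Take $n=k=1$, $\mathcal{X}=\mathbb{B}$ and $f(x)=x$. Then $a=1$, and (G) holds with $c=1/2$. Let $\gamma=2e^{-\varepsilon/(d+1)}\le1$, and let $U$ be uniform on $\mathbb{B}$. The mechanism outputs $x+\gamma U$ with probability $1-\gamma$ and $2U$ otherwise.

Every output density is supported on $2\mathbb{B}$, where the ratio of any two is at most

$$1+\frac{2^d}{\gamma^{d+1}}\le(2/\gamma)^{d+1}=e^\varepsilon.$$

The mechanism is thus $\varepsilon$-DP. Its expected error on every input is at most $\gamma+3\gamma=8e^{-\varepsilon/(d+1)}$, which is $40$ times the lower bound. ∎
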